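# A Short Proof of the Multiplier Bootstrap Theorem for Manageable Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsu (2016) showed that the empirical process of a row-wise i.i.d. triangular array and its multiplier bootstrap (MB) version have the same Gaussian limit, the latter conditionally in probability. The assumptions are manageability, bounded $2+\delta$ moments and uniform convergence of the covariance kernels. We prove this theorem directly, under the usual measurability convention, with one symmetrization and one chaining argument. The proof uses no functional central limit theorem, uniform law of large numbers or contraction principle. It needs only two moments of the multipliers and a Lindeberg envelope with bounded second moments. Hsu's results for estimated influence functions and kernel estimators follow under their original assumptions.

JEL classification: C01, C15

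Keywords: Empirical Process, Multiplier Bootstrap, Offset Rademacher Process.

## 1 Introduction

The multiplier bootstrap (MB) simulates the limit of an empirical process by attaching independent random weights to its estimated summands. For a fixed distribution, its validity is treated in Section 2.9 of van der Vaart and Wellner (1996, VW hereafter). Local power and uniform size calculations require the distribution to change with the sample size. Theorem 2.1 of Hsu (2016) covers this case for manageable classes, and our purpose is to simplify its proof.

Hsu verifies the five conditions of the functional central limit theorem (FCLT) of Pollard (1990, Theorem 10.6) twice, the second time conditionally on the data. This also requires a uniform law of large numbers for products and stability properties of manageability, both taken from Andrews and Shi (2013). The closest earlier result is the multiplier theorem for manageable arrays of Kosorok (2003), which also builds on Pollard's FCLT. Bücher and Kojadinovic (2019) show that conditional convergence is equivalent to unconditional convergence jointly with two bootstrap replicates. This again leaves an FCLT to be proved.

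The standard proofs of the FCLT have two stages. First, symmetrization and chaining bound the small increments of the process in terms of their largest *sample* second moment. The hypotheses control only *population* second moments, so a second empirical process argument, for the squared increments, must compare the two uniformly. See Pollard (1990, Section 10) and VW (Theorems 2.5.2 and 2.11.1). Van der Vaart and Wellner (2011) carry out the second stage by the contraction principle and a self-bounding inequality.

Our proof has no second stage. If the increments $X$ have total variance at most $\sigma^2$, we clip them at $\pm\sigma$ and symmetrize $X+X^2/\sigma$ in place of $X$. At a cost of $2\sigma$, this subtracts a multiple of the sample second moment from the symmetrized process. That moment then never has to be bounded. The resulting inequality, Lemma A.2, handles the empirical process and the MB process together.

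The use of a negative quadratic term comes from learning theory. Lemma A.1 is a version of Lemmas 5 and 6 of Liang, Rakhlin and Sridharan (2015) on offset Rademacher processes, proved by the chaining method of Dudley (1967). Symmetrization with such a term appears in their Theorem 3 and in Lemma 5 of Zhivotovskiy and Hanneke (2016). Our final finite-dimensional approximation follows VW (Theorem 2.9.6). What we add is the substitution above and its use to remove the second stage, which we have not seen elsewhere.

Section 2 states the main theorem. Sections 3 and 4 give the extensions to estimation effects and kernel estimators, and Section 5 concludes. Appendix A proves the main theorem and Appendix B derives the extensions.

## 2 The Empirical Process and Its Multiplier Bootstrap

Let $\{W_{ni}:1\le i\le n,\ n\ge1\}$ be the data, and let $q_n(\cdot,t)$, $t\in\mathcal T$, be measurable real functions. Write $\bar q_n(t)=n^{-1}\sum_i q_n(W_{ni},t)$ and

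$$
\widehat\Phi_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(q_n(W_{ni},t)-Eq_n(W_{ni},t)\big),\qquad
\widehat\Phi^u_n(t)=\frac1{\sqrt n}\sum_{i=1}^nU_i\big(q_n(W_{ni},t)-\bar q_n(t)\big).
$$

Let $h_{2,n}$ be the covariance kernel of $\widehat\Phi_n$, and let $d$ be the supremum distance between kernels. We write $\|\cdot\|$ for the norm of $\ell^\infty(\mathcal T)$, $|\cdot|$ for the Euclidean norm, and $\odot$ for the coordinatewise product.

Random vectors $\mathbf q_n(t)\in\mathbb R^n$ are *manageable* with respect to envelope vectors $\mathbf Q_n$ (Pollard, 1990, Definition 7.9) if there is a nonrandom $\lambda$ with $\int_0^1\sqrt{\log\lambda(x)}\,dx<\infty$ and the following property. For every $n$, every realization, every $\alpha\in[0,\infty)^n$ and every $x\in(0,1]$, the set $\{\alpha\odot\mathbf q_n(t):t\in\mathcal T\}$ has at most $\lambda(x)$ points that are pairwise more than $x|\alpha\odot\mathbf Q_n|$ apart. Replacing $\lambda(x)$ by $\inf_{y\le x}\lambda(y)$, we take $\lambda$ nonincreasing.

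Weak convergence in $\ell^\infty(\mathcal T)$, in the sense of VW, is denoted by $\Rightarrow$. Let $BL_1$ be the set of 1-Lipschitz functions with values in $[-1,1]$, and let $E_u$ integrate over the multipliers only. As in Hsu (2016, footnote 1), $\Psi^u_n\overset p\Rightarrow\Psi$ means that

$$
\sup_{\varphi\in BL_1}|E_u\varphi(\Psi_n^u)-E\varphi(\Psi)|\overset p\to0
\quad\text{and}\quad
E_u\varphi(\Psi^u_n)^*-E_u\varphi(\Psi^u_n)_*\overset p\to0\ \text{ for all }\varphi\in BL_1. \tag{2.1}
$$

Here stars denote measurable majorants and minorants, and convergence is in outer probability.

We follow the usual convention, implicit in Hsu (2016), that the suprema over indices occurring in the proofs are measurable on the completed product space.

**Assumption 2.1**

(i) *For each $n$, the variables $W_{n1},\dots,W_{nn}$ are i.i.d.*

(ii) *There are finite measurable functions $Q_n$ with $|q_n(w,t)|\le Q_n(w)$ for all $w$ and $t$.*

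(iii) *The vectors $(q_n(W_{ni},t))_{i\le n}$ are manageable with respect to $(Q_n(W_{ni}))_{i\le n}$.*

(iv) *$\sup_nEQ_n^2(W_{n1})<\infty$, and $E[Q_n^2(W_{n1})1\{Q_n(W_{n1})>\eta\sqrt n\}]\to0$ for every $\eta>0$.*

(v) *$d(h_{2,n},h_2)\to0$ for some covariance kernel $h_2$.*

**Assumption 2.2** *The multipliers $U_1,U_2,\dots$ are i.i.d. and independent of the data, with $EU_1=0$ and $EU_1^2=1$.*

**Theorem 2.1** *Under Assumption 2.1, there is a tight mean zero Gaussian process $\Phi_{h_2}$ with covariance kernel $h_2$, and $\widehat\Phi_n\Rightarrow\Phi_{h_2}$. Under Assumptions 2.1 and 2.2, $\widehat\Phi_n^u\overset p\Rightarrow\Phi_{h_2}$.*

**Remarks:**

1. This contains Hsu's Theorem 2.1. There $q_n=q$ and $Q_n=Q$ do not depend on $n$, and $EQ^{2+\delta}(W_{n1})\le C$. The truncated moment in (iv) is then at most $C(\eta\sqrt n)^{-\delta}$. Hsu's condition $E|U_1|^{2+\delta}<\infty$ is not needed.

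2. For Theorem 2.1, the measurability convention holds automatically if each class is countable or pointwise measurable, or if $\mathcal T$ is Polish and $q_n$ is jointly measurable. No proof can dispense with every such convention, as a classical example shows (see Durst and Dudley, 1981). Under the continuum hypothesis, well-order $[0,1]$ so that all proper initial segments are countable. Their indicators are nested, hence manageable, and have mean and variance zero under the uniform law. Yet $\|\widehat\Phi_n\|=\sqrt n$.

3. Hsu's statement includes the words "with probability 1", but the convergence defined and proved there is (2.1). Almost sure convergence can fail under those assumptions. Take a single function $q(w)=w$, standard normal multipliers, and all $W_{ni}$ i.i.d. with a finite third and an infinite fourth moment. By the Borel–Cantelli lemmas, almost surely $\max_iW_{ni}^2/n$ is unbounded and $W_{n1}^2/n\to0$. The conditional law of $\widehat\Phi^u_n$ is normal with variance at least $\max_i(W_{ni}-W_{n1})^2/(2n)$, so it does not converge.

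## 3 Estimation Effects

Suppose now that $Eq_n(W_{n1},t)=0$ for all $t$ and that the process of interest satisfies $\|\widehat\Psi_n-\widehat\Phi_n\|\overset p\to0$. The influence functions are estimated from the data by $\hat q_n$, with envelope $\hat Q_n$. Put $\hat q_i(t)=\hat q_n(W_{ni},t)$, $\hat Q_i=\hat Q_n(W_{ni})$ and

$$
\widehat\Psi^u_n(t)=\frac1{\sqrt n}\sum_{i=1}^nU_i\hat q_i(t),\qquad \hat h_{2,n}(s,t)=\frac1n\sum_{i=1}^n\hat q_i(s)\hat q_i(t).
$$

**Assumption 3.1**

(i) *The vectors $(\hat q_i(t))_{i\le n}$ are manageable with respect to $(\hat Q_i)_{i\le n}$.*

(ii) *$d(\hat h_{2,n},h_2)\overset p\to0$.*

(iii) *$n^{-1}\sum_i\hat Q_i^{2+\delta_1}=O_p(1)$ for some $\delta_1>0$.*

**Theorem 3.1** *In this setting, Assumption 2.1 implies $\widehat\Psi_n\Rightarrow\Phi_{h_2}$. Assumptions 2.1, 2.2 and 3.1 imply $\widehat\Psi^u_n\overset p\Rightarrow\Phi_{h_2}$.*

This contains Hsu's Theorem 3.1, once the factor $1/n$ omitted from the sample kernel there is restored.

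## 4 Nadaraya–Watson Kernel Estimator

Let each observation include a covariate $Z_{ni}\in\mathbb R^{d_z}$ with density $f_n$, and fix a point $z$. For a class $q(\cdot,t)$ with envelope $Q$, define

$$
\mu_n(t,y)=E[q(W_{n1},t)\mid Z_{n1}=y],\qquad \zeta_n(s,t,y)=E[q(W_{n1},s)q(W_{n1},t)\mid Z_{n1}=y].
$$

For a kernel $K$ and a bandwidth $h$, put $K_i=K((Z_{ni}-z)/h)$. The estimators are $\hat f_n=\sum_iK_i/(nh^{d_z})$ and $\hat\mu_n(t)=\sum_iK_iq(W_{ni},t)/\sum_iK_i$. The two processes, set to zero if $\hat f_n=0$, are

$$
\widehat\Xi_n(t)=\sqrt{nh^{d_z}}\big(\hat\mu_n(t)-\mu_n(t,z)\big),\qquad
\widehat\Xi^u_n(t)=\frac1{\hat f_n\sqrt{nh^{d_z}}}\sum_{i=1}^nU_iK_i\big(q(W_{ni},t)-\hat\mu_n(t)\big).
$$

**Assumption 4.1**

(i) *The pairs $(W_{ni},Z_{ni})$ are row-wise i.i.d., and $q$ and $Q$ satisfy Assumption 2.1(ii)–(iii).*

(ii) *For $y$ in a fixed neighborhood of $z$, $E[Q^4(W_{n1})\mid Z_{n1}=y]\le C$. On that neighborhood $f_n$, $\mu_n(t,\cdot)$ and $\zeta_n(s,t,\cdot)$ are twice continuously differentiable, and they and their first two derivatives are bounded by $C$. The constant $C$ does not depend on $n$, $s$ or $t$.*

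(iii) *$f_n(z)$ has a positive limit, and uniformly in $s,t$,*

$$
\frac{\int K^2}{f_n(z)}\big(\zeta_n(s,t,z)-\mu_n(s,z)\mu_n(t,z)\big)\to h_2(s,t). \tag{4.1}
$$

(iv) *$K$ is a bounded symmetric probability density with compact support, $h\to0$, $nh^{d_z}\to\infty$ and $nh^{d_z+4}\to0$.*

**Theorem 4.1** *Assumption 4.1 implies $\widehat\Xi_n\Rightarrow\Phi_{h_2}$. Assumptions 4.1 and 2.2 imply $\widehat\Xi^u_n\overset p\Rightarrow\Phi_{h_2}$.*

This is Hsu's Theorem 4.1. It needs no new empirical process argument, because Theorem 2.1 allows the class to depend on $n$.

## 5 Conclusion

For manageable row-wise i.i.d. arrays satisfying Assumption 2.1, one elementary maximal inequality gives the equicontinuity of both the empirical process and its multiplier version. The rest of the proof is finite-dimensional approximation. In particular, the proof of Theorem 2.1 uses the convergence of sample covariances only at finitely many indices at a time.

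## APPENDIX

We quote two textbook facts. Neither involves entropy or a maximal inequality.

**(F1) Lindeberg's theorem.** Let $\chi_{ni}\in\mathbb R^m$ be centered and independent within rows. Suppose $\sum_iE\chi_{ni}\chi_{ni}^\top\to H$ and $\sum_iE[|\chi_{ni}|^21\{|\chi_{ni}|>\eta\}]\to0$ for all $\eta>0$. Then $\sum_i\chi_{ni}$ converges in law to $N(0,H)$. Equivalently, expectations converge uniformly over $BL_1(\mathbb R^m)$.

**(F2) Weak convergence criterion** (VW, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8). Let $(\mathcal T,\rho)$ be a totally bounded semimetric space. Let $S_n$ be processes with bounded paths whose finite-dimensional laws converge. Suppose that for every $\eta>0$,

$$
\lim_{\sigma\downarrow0}\limsup_nP^*\Big(\sup_{\rho(s,t)\le\sigma}|S_n(s)-S_n(t)|>\eta\Big)=0.
$$

Then $S_n$ converges weakly to a tight process whose paths are almost surely uniformly $\rho$-continuous.

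## A Proof of the Main Result

Let $N:(0,1]\to[1,\infty)$ be nonincreasing, and put $J_N(x)=\int_0^x\sqrt{\log N(y)}\,dy$, assumed finite. Say that $V\subset\mathbb R^n$ has *size* $(N,R)$ if, for each $x\in(0,1]$, it is covered by at most $N(x)$ sets of diameter at most $xR$. The following rules are immediate.

- Subsets of $V$ have size $(N,R)$, and $L$-Lipschitz images have size $(N,LR)$.
- If $V'$ has size $(N',R')$, then $V-V'$ has size $(NN',R+R')$.
- A segment of length $\ell$ has size $(2/x,\ell)$.

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ be independent uniform signs, independent of everything else.

**Lemma A.1** *If $V$ is nonempty and has size $(N,R)$, then for all $\theta>0$ and $x\in(0,1]$,*

$$
E\sup_{v\in V}\big(\varepsilon\cdot v-\theta|v|^2\big)\le\frac{\log N(x)}{2\theta}+6RJ_N(x).
$$

**Proof:** Since $\cosh y\le e^{y^2/2}$, we have $E\exp\{2\theta(\varepsilon\cdot a-\theta|a|^2)\}\le1$ for every $a$. For a finite set $A$, Jensen's inequality therefore gives

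$$
E\max_{a\in A}\big(\varepsilon\cdot a-\theta|a|^2\big)\le\frac{\log\#A}{2\theta}. \tag{A.1}
$$

If $|a|\le r$ on $A$, optimizing over $\theta$ gives $E\max_{a\in A}\varepsilon\cdot a\le r\sqrt{2\log\#A}$.

As $\varepsilon$ takes finitely many values, we may assume that $V$ is finite. Put $x_k=2^{-k}x$. For each $k\ge0$, partition $V$ into at most $N(x_k)$ cells of diameter at most $x_kR$, and select a *shortest* vector in each cell. At some level $\ell$ all cells are singletons.

Given $v\in V$, set $v_\ell=v$, and let $v_{k-1}$ be the vector selected from the level $k-1$ cell containing $v_k$. Then $|v_0|\le|v|$, so

$$
\varepsilon\cdot v-\theta|v|^2\le\big(\varepsilon\cdot v_0-\theta|v_0|^2\big)+\sum_{k=1}^\ell\varepsilon\cdot(v_k-v_{k-1}).
$$

As $v$ varies, $v_0$ takes at most $N(x)$ values, and (A.1) applies to the first term. The link $v_k-v_{k-1}$ is determined by $v_k$, so it takes at most $N(x_k)$ values, each of length at most $2x_kR$. The expected maxima of the links thus sum to at most

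$$
\sum_{k\ge1}2x_kR\sqrt{2\log N(x_k)}\le4\sqrt2\,R\sum_{k\ge1}\int_{x_{k+1}}^{x_k}\sqrt{\log N(y)}\,dy\le6RJ_N(x).\qquad\square
$$

**Lemma A.2** *Let $\sigma>0$, and let $X_1,\dots,X_n$ be independent processes with $|X_i(\tau)|\le B_i$, $EB_i^2<\infty$ and $\sum_iEX_i^2(\tau)\le\sigma^2$ for all $\tau$. Suppose the set of vectors $(X_i(\tau))_{i\le n}$ has size $(N,R)$, where $N$ is nonrandom and $R$ is a random variable. Then for all $x\in(0,1]$,*

$$
E\sup_\tau\sum_i\big(X_i(\tau)-EX_i(\tau)\big)\le\big(2+4\log N(x)\big)\sigma+36J_N(x)\,ER+\frac2\sigma\sum_iE\big[B_i^21\{B_i>\sigma\}\big].
$$

**Proof:** We suppress $\tau$. Let $C_i$ be $X_i$ clipped to $[-\sigma,\sigma]$. Since $|X_i-C_i|\le B_i^21\{B_i>\sigma\}/\sigma$, replacing $X_i$ by $C_i$ costs at most the last term of the bound. Put $Y_i=C_i+C_i^2/\sigma$. Then $|Y_i|\le2|C_i|$ and

$$
C_i-EC_i=(Y_i-EY_i)-\frac{C_i^2+EC_i^2}{\sigma}+\frac{2EC_i^2}{\sigma}. \tag{A.2}
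$$

The last terms in (A.2) sum to at most $2\sigma$. With primes denoting an independent copy,

$$
\begin{aligned}
E\sup\sum_i(C_i-EC_i)-2\sigma
&\le E\sup\sum_i\Big(Y_i-Y_i'-\frac{C_i^2+C_i'^2}\sigma\Big)\\
&=E\sup\sum_i\Big(\varepsilon_i(Y_i-Y_i')-\frac{C_i^2+C_i'^2}\sigma\Big)\\
&\le2E\sup\Big(\varepsilon\cdot Y-\frac{|Y|^2}{4\sigma}\Big).
\end{aligned}
$$

The first line is Jensen's inequality. The second holds because exchanging $X_i$ and $X_i'$ preserves both the joint law and the quadratic term. The third separates the two copies and uses $C_i^2\ge Y_i^2/4$.

The map $X\mapsto Y$ is 3-Lipschitz, so the set of vectors $Y(\tau)$ has size $(N,3R)$. Apply Lemma A.1 conditionally on the $X_i$, with $\theta=1/(4\sigma)$. $\square$

**Proof of Theorem 2.1:** Put $g_i(t)=q_n(W_{ni},t)-Eq_n(W_{ni},t)$. Its envelope is $G_i=Q_n(W_{ni})+EQ_n(W_{ni})$. Choose $M>0$ with $EG_1^2\le M^2$ for all $n$. We treat the cases $\xi_i=1$ and $\xi_i=U_i$ together, writing

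$$
S_n^\xi(t)=\frac1{\sqrt n}\sum_i\xi_ig_i(t).
$$

Thus $S_n^1=\widehat\Phi_n$. Define the semimetric $\rho$ by $\rho^2(s,t)=h_2(s,s)-2h_2(s,t)+h_2(t,t)$, and define $\rho_n$ likewise from $h_{2,n}$. By Assumption 2.1(v), for each $\sigma>0$ and all large $n$,

$$
\rho(s,t)\le\sigma\ \text{ implies }\ \rho_n(s,t)<2\sigma\qquad\text{for all }s,t. \tag{A.3}
$$

*Step 1: Three consequences of the assumptions.* Let $\alpha\in\mathbb R^n$. A maximal separated set is a net, and coordinate sign changes are isometries. Manageability therefore gives the uncentered vectors $\alpha\odot\mathbf q_n(t)$ size $(\lambda,2|\alpha\odot\mathbf Q_n|)$. Centering subtracts a point of a segment of length $2|\alpha|EQ_n(W_{n1})$. Hence

$$
\{\alpha\odot g(t):t\in\mathcal T\}\ \text{ has size }\ (N,4|\alpha\odot G|),\qquad N(x)=2\lambda(x)/x, \tag{A.4}
$$

and $J_N(1)<\infty$.

Next, for every $\eta>0$,

$$
L_n^\xi(\eta):=E\big[\xi_1^2G_1^21\{|\xi_1|G_1>\eta\sqrt n\}\big]\to0. \tag{A.5}
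$$

For $\xi=1$ this follows from Assumption 2.1(iv), since for large $n$ the event forces $G_1\le2Q_n(W_{n1})$. For $\xi=U$, use $L_n^U(\eta)\le M^2E[U_1^21\{|U_1|>c\}]+L_n^1(\eta/c)$, and let $n\to\infty$ and then $c\to\infty$.

Finally, for each *fixed* pair $s,t$,

$$
\frac1n\sum_ig_i(s)g_i(t)\overset p\to h_2(s,t). \tag{A.6}
$$

Indeed, the part of this average with $G_i\le\eta\sqrt n$ has variance at most $\eta^2M^2$. The rest has absolute mean at most $L_n^1(\eta)$. So the $L^1$ distance from the average to $h_{2,n}(s,t)$ is at most $\eta M+2L_n^1(\eta)$, and $\eta$ is arbitrary.

*Step 2: Small increments.* Let

$$
\Delta_n^\xi(\sigma)=\sup\big\{|S^\xi_n(s)-S^\xi_n(t)|:\rho_n(s,t)<\sigma\big\}.
$$

The set of pairs is symmetric, so the absolute value may be dropped. Apply Lemma A.2 on this set to the centered processes $X_i(s,t)=\xi_i(g_i(s)-g_i(t))/\sqrt n$, with $B_i=2|\xi_i|G_i/\sqrt n$. Their second moments sum to $\rho_n^2(s,t)<\sigma^2$. By (A.4), their size is $(N^2,R)$ with $R=8|\xi\odot G|/\sqrt n$, and $ER\le8M$. Therefore

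$$
E\Delta^\xi_n(\sigma)\le\big(2+8\log N(x)\big)\sigma+288MJ_{N^2}(x)+\frac8\sigma L_n^\xi(\sigma/2).
$$

Letting $n\to\infty$, then $\sigma\downarrow0$, then $x\downarrow0$ gives

$$
\lim_{\sigma\downarrow0}\limsup_nE\Delta_n^\xi(\sigma)=0. \tag{A.7}
$$

*Step 3: The empirical process.* Let $0<\sigma\le M$, and let $t_1,\dots,t_m$ be pairwise more than $\sigma$ apart under $\rho$. By (A.6), the vectors $g(t_j)/\sqrt n$ are pairwise more than $\sigma$ apart with probability tending to one. By Markov's inequality, $|G|/\sqrt n\le2M$ with probability at least $3/4$. At a realization where both hold, (A.4) gives $m\le N(\sigma/(8M))$.

A maximal such set is therefore finite. It yields a map $\pi_\sigma:\mathcal T\to\mathcal T$ with finite range and $\rho(t,\pi_\sigma t)\le\sigma$ for all $t$. In particular, $(\mathcal T,\rho)$ is totally bounded.

The finite-dimensional laws of $\widehat\Phi_n$ converge to centered normal laws with kernel $h_2$, by (F1) and (A.5). By (A.3), (A.7) and (F2), $\widehat\Phi_n\Rightarrow\Phi:=\Phi_{h_2}$, and $\Phi$ has uniformly $\rho$-continuous paths.

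*Step 4: The bootstrap.* Fix $\sigma$, and let $\pi=\pi_\sigma$ have range $\{t_1,\dots,t_m\}$. Put $a_i=n^{-1/2}(g_i(t_j))_{j\le m}$ and $H=(h_2(t_j,t_k))_{j,k\le m}$. By (A.6) and the bound $P(\max_iG_i>\eta\sqrt n)\le L_n^1(\eta)/\eta^2$,

$$
\sum_ia_ia_i^\top\overset p\to H,\qquad\max_i|a_i|\overset p\to0. \tag{A.8}
$$

For nonrandom vectors with these two limits, (F1) applies to $\sum_iU_ia_i$, because its Lindeberg sum is at most

$$
\Big(\sum_i|a_i|^2\Big)E\big[U_1^21\{|U_1|\max_i|a_i|>\eta\}\big]\to0.
$$

Every subsequence has a further subsequence along which (A.8) holds almost surely. Hence the $BL_1$ distance $\beta_n$ between the conditional law of $\sum_iU_ia_i$ and $N(0,H)$ tends to zero in probability. As $\beta_n\le2$, also $E\beta_n\to0$.

With $\bar U_n=n^{-1}\sum_iU_i$, we have $\widehat\Phi^u_n=S_n^U-\bar U_n\widehat\Phi_n$. Step 3 gives $\|\widehat\Phi_n\|=O_p(1)$, so

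$$
\|\widehat\Phi_n^u-S_n^U\|\overset p\to0. \tag{A.9}
$$

Put $D_n=2\wedge\big(\|\widehat\Phi_n^u-S_n^U\|+\Delta_n^U(2\sigma)\big)$. By (A.3), for large $n$ and all $\varphi\in BL_1$,

$$
|\varphi(\widehat\Phi^u_n)-\varphi(S_n^U\circ\pi)|\le D_n.
$$

The process $S_n^U\circ\pi$ is a 1-Lipschitz function of $\sum_iU_ia_i$, and so is measurable. The process $\Phi\circ\pi$ is the same function of a $N(0,H)$ vector. Consequently

$$
\sup_{\varphi\in BL_1}|E_u\varphi(\widehat\Phi^u_n)-E\varphi(\Phi)|\le E_uD_n+\beta_n+E\big[2\wedge\|\Phi-\Phi\circ\pi\|\big],
$$

$$
E_u\varphi(\widehat\Phi^u_n)^*-E_u\varphi(\widehat\Phi^u_n)_*\le2E_uD_n.
$$

Take outer expectations, and let $n\to\infty$ and then $\sigma\downarrow0$. The right sides vanish by (A.7), (A.9) and the uniform continuity of $\Phi$. This proves both parts of (2.1). $\square$

## B Proofs of the Extensions

**Proof of Theorem 3.1:** The first claim follows from Theorem 2.1 and Slutsky's lemma.

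For the second, put $A_n^2=n^{-1}\sum_i\hat Q_i^2$ and $b_n=\max_i\hat Q_i/\sqrt n$. Assumption 3.1(iii) gives $A_n=O_p(1)$ and $b_n^{2+\delta_1}=O_p(n^{-\delta_1/2})$. Let $\hat\Delta_n(\sigma)$ be the supremum of $|\widehat\Psi^u_n(s)-\widehat\Psi^u_n(t)|$ over $\rho(s,t)\le\sigma$.

Condition on the data and consider $X_i(s,t)=U_i(\hat q_i(s)-\hat q_i(t))/\sqrt n$ on these pairs. These vectors have size $(\lambda^2,4|U\odot\hat Q|/\sqrt n)$, with $\lambda$ from Assumption 3.1(i). By Assumption 3.1(ii), with probability tending to one, $\sum_iE_uX_i^2(s,t)\le(2\sigma)^2$ for all these pairs. On that event Lemma A.2 gives

$$
E_u\hat\Delta_n(\sigma)\le\big(4+16\log\lambda(x)\big)\sigma+144A_nJ_{\lambda^2}(x)+\frac{4A_n^2}\sigma E_u\big[U_1^21\{|U_1|b_n>\sigma\}\big].
$$

The last term is $o_p(1)$. Taking limits in the same order as in Step 2, we obtain

$$
\lim_{\sigma\downarrow0}\limsup_nE[2\wedge\hat\Delta_n(\sigma)]=0.
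$$

Also, (A.8) holds for $a_i=n^{-1/2}(\hat q_i(t_j))_{j\le m}$. Step 4 now applies with $\widehat\Psi^u_n$ in place of both $\widehat\Phi^u_n$ and $S^U_n$, and with $D_n=2\wedge\hat\Delta_n(\sigma)$. $\square$

**Proof of Theorem 4.1:** Put $k_i=K_i/(h^{d_z/2}f_n(z))$. We apply Theorem 2.1 to the summands and envelopes

$$
q_{ni}(t)=k_i\big(q(W_{ni},t)-\mu_n(t,z)\big),\qquad Q_{ni}=k_i\big(Q(W_{ni})+C\big).
$$

The argument for (A.4), with weights $\alpha_ik_i$, shows that the vectors $(\alpha_iq_{ni}(t))_i$ have size $(N,4|(\alpha_iQ_{ni})_i|)$. They are therefore manageable, with bound $N(x/4)$.

Substituting $Z_{n1}=z+hu$ gives $EQ_{n1}^2=O(1)$ and $EQ_{n1}^4=O(h^{-d_z})=o(n)$, which imply Assumption 2.1(iv). The same substitution, Taylor's formula and the symmetry of $K$ give, uniformly in $t$,

$$
\sqrt n\,Eq_{n1}(t)=\frac{\sqrt{nh^{d_z}}}{f_n(z)}\int K(u)\big(\mu_n(t,z+hu)-\mu_n(t,z)\big)f_n(z+hu)\,du=O\big(\sqrt{nh^{d_z+4}}\big)=o(1).
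$$

Likewise, $Eq_{n1}(s)q_{n1}(t)$ differs from the left side of (4.1) by $O(h)$, uniformly in $s,t$. So Assumption 2.1(v) holds.

By Chebyshev's inequality, $r_n=f_n(z)/\hat f_n\overset p\to1$. Let $S_n^\xi$ be formed from the $q_{ni}$ as in Appendix A. When $\hat f_n>0$,

$$
\widehat\Xi_n=r_n\big(S_n^1+\sqrt n\,Eq_{n1}\big),\qquad
\widehat\Xi^u_n=r_n\Big(S_n^U+\bar U_n\sqrt n\,Eq_{n1}-\frac{\widehat\Xi_n}{\sqrt{nh^{d_z}}}\cdot\frac1{\sqrt n}\sum_iU_ik_i\Big).
$$

The first identity proves $\widehat\Xi_n\Rightarrow\Phi_{h_2}$. In the second, $n^{-1/2}\sum_iU_ik_i$ has mean zero and variance $Ek_1^2=O(1)$. Also $\|S_n^U\|=O_p(1)$, by (A.3), (A.7) and the finite range of $\pi_\sigma$. Hence $\|\widehat\Xi_n^u-S_n^U\|\overset p\to0$. Step 4 uses $\widehat\Phi^u_n$ only through (A.9), so it applies to $\widehat\Xi_n^u$ as well. $\square$

## References

Andrews, D. W. K., and X. Shi (2013). "Inference Based on Conditional Moment Inequalities," *Econometrica*, **81**, 609–666.

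Bücher, A., and I. Kojadinovic (2019). "A Note on Conditional versus Joint Unconditional Weak Convergence in Bootstrap Consistency Results," *Journal of Theoretical Probability*, **32**, 1145–1165. arXiv:1706.01031.

Dudley, R. M. (1967). "The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes," *Journal of Functional Analysis*, **1**, 290–330.

Durst, M., and R. M. Dudley (1981). "Empirical Processes, Vapnik–Chervonenkis Classes and Poisson Processes," *Probability and Mathematical Statistics*, **1**, 109–115.

Hsu, Y.-C. (2016). "Multiplier Bootstrap for Empirical Processes," Working Paper, Institute of Economics, Academia Sinica.

Kosorok, M. R. (2003). "Bootstraps of Sums of Independent but Not Identically Distributed Stochastic Processes," *Journal of Multivariate Analysis*, **84**, 299–318.

Liang, T., A. Rakhlin, and K. Sridharan (2015). "Learning with Square Loss: Localization through Offset Rademacher Complexity," *Proceedings of the 28th Conference on Learning Theory*. arXiv:1502.06134.

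Pollard, D. (1990). *Empirical Processes: Theory and Applications*. Hayward, CA: Institute of Mathematical Statistics.

van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes: With Applications to Statistics*. New York: Springer.

van der Vaart, A. W., and J. A. Wellner (2011). "A Local Maximal Inequality under Uniform Entropy," *Electronic Journal of Statistics*, **5**, 192–203. arXiv:1012.5533.

Zhivotovskiy, N., and S. Hanneke (2016). "Localization of VC Classes: Beyond Local Rademacher Complexities," arXiv:1606.00922.
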